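# Partial Backorder Inventory System: Bounded Regret and the Limits of Learning from Sales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning in the partial backorder system of Lim, Wei and Zhang (2024), in which an unserved customer waits another period with probability $p\in(0,1)$ and the backlog is hidden. If $p$ is known and zero demand is possible, sales from a shelf of $m$ units reveal the first $m$ Taylor coefficients of the demand generating function at the points $1-p^k$, and nothing else. We use this to reduce their $O(N^{1/2+\delta})$ regret bound to an instance-dependent constant. The result requires $\mathbb Ee^{\gamma\sqrt D}<\infty$ for some $\gamma>0$, a unique best $(s,q)$-policy, and explicit nondegeneracy conditions. It allows any lead time and, under further conditions, unknown $p$. The exponent $1/2$ is sharp: at zero lead time, for every smaller exponent and every $p$, we give an example that forces $\Omega(\log N)$ periods under the wrong $(s,q)$-policy. For small $p$, the same lower bound holds for the regret of arbitrary policies. Finally, for zero lead time, known $p$, and a class of laws with bounded $\mathbb Ee^{\gamma D}$, the minimax error for a demand probability beyond the shelf is $\exp\{-(\gamma+o(1))\sqrt{m\log_{1/p}N}\}$.

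## 1. Introduction

A store that sells out does not see how much more it could have sold. If the unserved customers are lost, the store can find out only by stocking more. If some of them wait, later sales carry a trace of the unseen demand, although that trace is mixed with new demand and may be censored again.

Lim, Wei and Zhang (2024), henceforth LWZ, model the second situation. Each unserved customer stays for another period with probability $p$, and the manager cannot see who is waiting. For bounded demand, LWZ learn the best $(s,q)$-policy with regret $O(N^{1/2+\delta})$ over $N$ periods. Their algorithm evaluates policies by running them, and it makes no inference about censored demand.

This leads to three questions.

1. What do sales reveal about demand that exceeds the stock?
2. How far can the regret on a given instance be reduced, and under which demand tails?
3. How fast can the unseen demand be learned without raising the stock?

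### 1.1. Main Results and Our Approach

We first determine what sales reveal. Let $G$ be the demand generating function, with $G(0)>0$, and let $p\in(0,1)$ be known. A shelf of $m$ units reveals exactly
$$G^{(j)}(1-p^k),\qquad 0\le j<m,\quad k\ge0 .$$
These numbers determine the demand law if $\mathbb Ee^{\gamma\sqrt D}<\infty$ for some $\gamma>0$. The assertion fails when $\sqrt D$ is replaced by any smaller power (Theorem 1). The proof rests on an identity for runs of consecutive sell-outs.

We next turn to regret. Under the same tail condition and the nondegeneracy conditions of Proposition 3, the optimal policy's own sales identify the whole model. If that policy is unique, an optimistic algorithm then has bounded regret (Theorem 2). Bounded demand, as assumed by LWZ, meets the tail condition. Our constant depends on the instance, including its optimality gaps, so this is not a worst-case bound over instances.

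The exponent $1/2$ cannot be lowered (Theorem 3). For every $\beta<1/2$ and every $p\in(0,1)$, we construct two zero-lead-time instances with $\mathbb Ee^{D^\beta}<\infty$. An algorithm choosing between their optimal policies must use the wrong one for $\Omega(\log N)$ periods on one of them. For small $p$, every policy has $\Omega(\log N)$ regret on one of them. Our algorithm attains the logarithmic order.

Finally, we find the speed of learning from a shelf of at most $m$ units (Theorem 4). For zero lead time, known $p$, and the exponential-moment class of Section 5, the minimax error for $\mathbb P[D\le m]$ is
$$\exp\Big\{-(\gamma+o(1))\sqrt{m\log_{1/p}N}\Big\}.$$
The error vanishes, unlike under lost sales, but more slowly than every power of $N$. The upper bound uses interpolation of analytic functions. The lower bound uses a norm in which the conditional law of the hidden backlog contracts.

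### 1.2. Brief Literature Review

*Online Inventory Control:* LWZ is the closest work, and its Theorem 6 is the best published regret bound we know for this system. Bensoussan et al. (2008) study hidden backorders with known demand. For the discrete newsvendor under a separation condition, Besbes and Muharremoglu (2013) show that censoring makes regret logarithmic, while an indicator of lost sales makes it bounded. Our results show when customer patience can replace that indicator.

*Learning from Censored Records:* Under lost sales, demand above the largest historical stock is not identified. Bu et al. (2023) and Hssaine and Sinclair (2024) quantify the resulting loss. Kumar and Mouchtaki (2026) give exact worst-case analyses, and Chen et al. (2026) allow informative stocking. In these models, unserved customers leave no trace in later sales.

*Bandits and Inverse Problems:* Our algorithm and its counting argument adapt UCB-S of Lattimore and Munos (2014). The principle that an informative optimal action permits bounded regret is found there and in Agrawal et al. (1989). Our contribution is to determine when hidden backorders make that action informative. The exponent $1/2$ is classical in the moment problem (Hardy 1917) and for analytic functions that are flat at a boundary point (Carleson 1952). Moitra and Saks (2013) and Polyanskiy et al. (2017) apply complex analysis to thinned samples that are observed directly. Here the thinned counts are themselves hidden.

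### 1.3. Paper Structure and Notations

*Paper Structure:* Section 2 sets up the model. Sections 3, 4 and 5 treat identification, regret and estimation, and Section 6 concludes. Theorems are proved in the text. Propositions and lemmas are proved in the Appendix.

*Notation:* A demand law has distribution function $F$, masses $g_j$, generating function $G$ and mean $d$. A tilde marks a second law, and $\Delta X=\tilde X-X$. Positive constants $c,K$ may change from line to line and never depend on $N$. Put
$$z_k=1-p^k,\qquad \phi_k(z)=z_k+p^kz,\qquad\text{so that}\quad \phi_j\circ\phi_k=\phi_{j+k}.$$
For a power series $f$, let $|f|_m$ be the sum of the absolute values of its coefficients of degree below $m$. This seminorm is submultiplicative and is at most one on probability generating functions. The coefficients of $\phi_k^{-j}$ are smooth functions of $p^k\in[0,p]$, so
$$|\phi_k^{-j}-1|_m\le Kp^k,\qquad k\ge1,\quad 0\le j\le m. \tag{1}$$

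## 2. Modeling Framework and Preliminaries

### 2.1. Modeling Framework

Demands $D_i$ are i.i.d. nonnegative integers. The order $Q_i$ arrives after a lead time $\tau\ge0$, before that period's demand. With on-hand inventory $I_i$ and backlog $B_{i-1}$, define the *shelf*, total demand and sales by
$$A_i=I_i+Q_{i-\tau},\qquad Y_i=B_{i-1}+D_i,\qquad S_i=A_i\wedge Y_i .$$
Then $I_{i+1}=A_i-S_i$. Given the unmet demand $U_i=Y_i-S_i$, the backlog $B_i$ is $\mathrm{Bin}(U_i,p)$. The profit is $\mathcal R_i=rS_i-hI_{i+1}$, and the system starts empty.

A policy chooses orders from the *record* of past orders and sales. Any independent randomization is included in the record. The $(s,q)$-policy of LWZ orders
$$Q_i=\Big(s+q\,\mathbb I_{\{I_i=0\}}-I_i-\sum_{j=i-\tau}^{i-1}Q_j\Big)^+ .$$
Fix a finite set $\Pi$ of pairs $(s,q)\ne(0,0)$. Let $\mathcal C^\pi$ be the long-run average profit of $\pi$, and put
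$$\mathcal C^*=\max_{\pi\in\Pi}\mathcal C^\pi,\qquad \mathsf{Rg}(N)=N\mathcal C^*-\mathbb E\sum_{i=1}^N\mathcal R_i .$$
For an algorithm that applies a pair from $\Pi$ in each period, $\mathsf{Ex}(N)$ is the expected number of periods up to $N$ in which that pair is suboptimal.

### 2.2. Runs and Cycles

Period $i$ is a *sell-out* if $S_i=A_i$. Cutting time after each period that is not a sell-out divides it into *runs*. Every run starts without backlog. At its start, the record determines the shelves $a_1,a_2,\ldots$ that will be used for as long as sell-outs continue.

Number periods from the start of the run, and define
$$f_k(z)=\mathbb E\big[z^{Y_k};\,Y_1\ge a_1,\ldots,Y_{k-1}\ge a_{k-1}\big].$$
The *run polynomial* $t_k$ consists of the terms of $f_k$ of degree below $a_k$. Its $j$th coefficient is the probability that the run ends in period $k$ with $j$ sales. The run polynomials therefore determine the law of the record.

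**Proposition 1.** *Let $p<1$, $\Gamma_j=\prod_{i=0}^{j-1}G\circ\phi_i$ and $w_{k,j}=\prod_{i=1}^j\phi_i^{-a_{k-i}}$. As power series at zero,*
$$\Gamma_kw_{k,k-1}=f_k+\sum_{j=1}^{k-1}\Gamma_jw_{k,j}\,(t_{k-j}\circ\phi_j). \tag{2}$$

For the learning problem, the manager knows constants $\alpha>0$ and $\bar d<\infty$ and a compact set $\mathcal P\subset[0,1)$. The model $\theta=(F,p)$ lies in
$$\Theta=\{(F,p):\ g_0,g_1\ge\alpha,\ d\le\bar d,\ p\in\mathcal P\}.$$
This set is compact when demand laws carry the total variation distance.

The *home state* of $\pi=(s,q)$ has $s\vee1$ units on hand and nothing on order. It is observable and has no backlog. The records between successive visits, called *cycles*, are i.i.d. Write $P^\pi_\theta$ for their law.

**Proposition 2.** *Start $\pi\in\Pi$ with backlog $b$ and at most $\max_\Pi(s+q)$ units on hand and on order. The time $T\ge1$ of the next visit to the home state satisfies $\mathbb P[T>n]\le K(1+b)e^{-cn}$, uniformly over $\Theta$. Each cycle probability and $\mathcal C^\pi$ are continuous in $\theta$, and $P^\pi_\theta$ determines $\mathcal C^\pi$.*

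## 3. Identification from Sales

We need a perturbation of the demand law that a shelf of $m$ units cannot detect.

**Lemma 1.** *Let $0<p<1$, $m\ge1$ and $0<\beta<1/2$. There is a real power series $\delta(z)=\sum_j\delta_jz^j$ with $|\delta_j|\le Ke^{-2j^\beta}$, with $\delta(1)=0$, and with a zero of order exactly $m$ at every $z_k$, $k\ge0$. For $m=1$ and $p\le1/2$, we also have $\delta_1\le-c$, and $c,K$ do not depend on $p$.*

**Theorem 1 (What Sales Reveal).** *Fix $0<p<1$ and $m\ge1$. Let $F,\tilde F$ be demand laws with $g_0>0$.*

*(i) The following are equivalent:*

- *(a) $\Delta G$ vanishes to order at least $m$ at every $z_k$, $k\ge0$.*
- *(b) For every lead time and every policy keeping $A_i\le m$, the record has the same law under $F$ and $\tilde F$.*
- *(c) The record has the same law when $\tau=0$ and $A_i=m$ for all $i$.*

*(ii) If $\Delta G(z_k)=0$ for all $k$, and $\mathbb E_Fe^{\gamma\sqrt D}<\infty$ for some $\gamma>0$, then $\tilde F=F$.*

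*(iii) For each $\beta\in(0,1/2)$, there are two laws with $\mathbb Ee^{D^\beta}<\infty$ that satisfy (a) and have $\tilde F(m)\ne F(m)$.*

*Proof:* (i) Under (a), $\tilde\Gamma_k\equiv\Gamma_k$ modulo $z^m$. Induction in (2) gives $\tilde t_k=t_k$ for all shelves bounded by $m$. This proves (b), and (b) implies (c).

For the constant shelf $m$, put $w_j=\prod_{i=1}^j\phi_i^{-m}$. Then (2) becomes
$$\Gamma_kw_{k-1}\equiv\sum_{j=0}^{k-1}\Gamma_jw_j\,(t_{k-j}\circ\phi_j)\pmod{z^m}. \tag{3}$$
Thus (c) determines every $\Gamma_k$ modulo $z^m$. Since $\Gamma_k(0)>0$, it also determines $G\circ\phi_k=\Gamma_{k+1}/\Gamma_k$ modulo $z^m$. This is (a).

(ii) Suppose the moments of order below $n$ are finite and agree. By Taylor's formula and monotone convergence, as $u\downarrow0$,
$$\frac{G(1-u)-\sum_{j<n}\mathbb E\binom Dj(-u)^j}{(-u)^n}=\int_0^1\frac{(1-x)^{n-1}}{(n-1)!}G^{(n)}(1-xu)\,dx\ \longrightarrow\ \mathbb E\binom Dn .$$
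The same holds for $\tilde G$, with an infinite limit allowed. Taking $u=p^k$ shows that the $n$th moments agree. Hence all moments agree. By Hardy's (1917) criterion, a law on $[0,\infty)$ with $\mathbb Ee^{\gamma\sqrt D}<\infty$ is the only law on $[0,\infty)$ with its moments.

(iii) Take $g_j\propto e^{-2j^\beta}$ and $\tilde G=G+\varepsilon\delta$, with $\delta$ from Lemma 1 and $\varepsilon$ small. Then $\Delta F(m)=\varepsilon\delta_m\ne0$. $\Box$

## 4. Regret with Unknown Demand Distribution

### 4.1. Algorithm and Regret Analysis

With positive lead time, the shelf varies and may be empty. We first check that a single $(s,q)$-policy still identifies the model.

**Proposition 3.** *Let $\theta=(F,p)\in\Theta$ have $p>0$ and $\mathbb Ee^{\gamma\sqrt D}<\infty$ for some $\gamma>0$. Let $\pi=(s,q)$, and assume one of the following:*

- *(a) Known patience: $\mathcal P=\{p\}$, with $s\ge1$ if $\tau=0$ and $s\ge2$ if $\tau\ge1$.*
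- *(b) Unknown patience: the support of $F$ consists of all integers from $0$ to $\Lambda$, where $2\le\Lambda\le\infty$. Moreover, $\tau+q\ge1$ and $3\le s<(\tau+1)\Lambda$.*

*Then $\theta$ is the only model in $\Theta$ with cycle law $P^\pi_\theta$.*

Condition (b) holds for all the positive-lead-time optimal pairs in Tables 5 and 6 of LWZ.

**Algorithm 1.** In round $\ell=1,2,\ldots$, let $n_\ell(\pi)$ be the number of cycles recorded for $\pi$ so far, and let $\hat P^\pi$ be their empirical law.

1. Let $\Theta_\ell$ be the set of $\theta'\in\Theta$ with $\|P^\pi_{\theta'}-\hat P^\pi\|_\infty\le4\sqrt{\ln\ell/n_\ell(\pi)}$ whenever $n_\ell(\pi)>0$. The norm is the largest difference of point masses.
2. Choose $\pi_\ell$ to maximize $\max_{\theta'\in\Theta_\ell}\mathcal C^\pi(\theta')$. Choose arbitrarily if $\Theta_\ell$ is empty.
3. If the system is not in the home state of $\pi_\ell$, run $\pi_\ell$ until it is. Then run and record one cycle.

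**Theorem 2 (Bounded Regret).** *Let $\theta\in\Theta$ have a unique optimal pair $\pi^*\in\Pi$. Under Algorithm 1, $\mathsf{Rg}(N)$ and $\mathsf{Ex}(N)$ are at most $K(1+\ln N)$. If $\theta$ and $\pi^*$ satisfy the assumptions of Proposition 3, both are at most $K$. The constant $K$ may depend on the instance.*

*Proof:* The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) states that an empirical distribution function from $n$ samples has uniform error above $x$ with probability at most $2e^{-2nx^2}$. Enumerate the possible cycles, take $x=2\sqrt{\ln\ell/n}$, and sum over $n\le\ell$ and $\pi$. The event $\mathcal G_\ell=\{\theta\in\Theta_\ell\}$ then fails with probability at most $2|\Pi|\ell^{-7}$.

For suboptimal $\pi$, let $\Theta^\pi=\{\theta':\mathcal C^\pi(\theta')\ge\mathcal C^*(\theta)\}$. By Proposition 2, this set is compact and contains no model with cycle law $P^\pi_\theta$. Hence, for some $\varepsilon>0$ and all suboptimal $\pi$,
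$$\|P^\pi_{\theta'}-P^\pi_\theta\|_\infty\ge\varepsilon\qquad\text{for }\theta'\in\Theta^\pi. \tag{4}$$
On $\mathcal G_\ell$, the algorithm can choose $\pi$ only if $\Theta_\ell$ meets $\Theta^\pi$. This requires $n_\ell(\pi)\le64\varepsilon^{-2}\ln\ell$. Therefore
$$\sum_{\ell\le N}\mathbb P[\pi_\ell\ne\pi^*]\le K(1+\ln N).$$

Under the assumptions of Proposition 3, (4) also holds with $P^{\pi^*}$ in place of $P^\pi$, after reducing $\varepsilon$. So $\pi^*$ is chosen on $\mathcal G_\ell$ whenever $n_\ell(\pi^*)>64\varepsilon^{-2}\ln\ell$.

Take $\ell$ large, and suppose $\mathcal G_u$ holds for all $u\in[\ell/(2|\Pi|),\ell]$. No suboptimal $\pi$ can have $n_\ell(\pi)>\ell/(2|\Pi|)$, since its last selection would fall in this range and violate the logarithmic bound. Hence $n_\ell(\pi^*)\ge\ell/2-1$, and $\pi_\ell=\pi^*$. It follows that $\mathbb P[\pi_\ell\ne\pi^*]=O(\ell^{-6})$, which is summable.

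It remains to pass from rounds to periods. By Proposition 2, each round has bounded conditional expected length. Consider the conditional expectation of $\sum(\mathcal C^*-\mathcal R_i)$ over round $\ell$. It is zero if $\pi_{\ell-1}=\pi_\ell=\pi^*$, by the renewal-reward formula, and at most $K$ otherwise.

Whether a round starts by period $N$ is known when it starts, and at most $N$ rounds do. The part of the last round after period $N$ has expected length at most $K(1+\mathbb EB_N)$, and $\mathbb EB_N\le d/(1-p)$. Thus both $\mathsf{Rg}(N)$ and $\mathsf{Ex}(N)$ are at most $K(1+\sum_{\ell\le N}\mathbb P[\pi_\ell\ne\pi^*])$. $\Box$

### 4.2. Lower Bound: Sharpness of the Tail Exponent

Throughout this subsection, $\tau=0$, $p\in(0,1)$ is known, and demand laws have finite means and full support. For an arbitrary policy, let $\mathbb P_N$ be the law of the first $N$ periods of the record, and put
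$$Z_s=\mathbb E\sum_{i=1}^N|A_i-s| .$$
Let $L_s$ be the stationary mean leftover under $(s,0)$. We normalize $r+h=1$, so that $\mathcal R_i=rA_i-I_{i+1}$ and $\mathcal C^{(s,0)}=rs-L_s$.

The first proposition limits the information gained by departing from a one-unit shelf.

**Proposition 4.** *Suppose $\Delta G(z_k)=0$ for all $k\ge0$, $g_0<1-p$, and $\ln(1/\tilde g_j)=O(1+j)$. Then every policy satisfies $\mathrm{KL}(\mathbb P_N\|\tilde{\mathbb P}_N)\le KZ_1$, with $K$ independent of the policy.*

The second shows that an undetectable perturbation changes the value of a second unit.

**Proposition 5.** *If $\Delta G$ has a simple zero at $0$ and double zeros at all $z_k$, $k\ge1$, then $\tilde L_2\ne L_2$.*

The third charges each departure against profit.

**Proposition 6.** *Suppose $F(s-1)\le r-\kappa$ and $F(s)\ge r+\kappa$, with $s\ge1$ and $\kappa>0$. If $p$ is small enough in terms of $\kappa$ and an upper bound on $d$, every policy satisfies*
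$$N\mathcal C^{(s,0)}-\mathbb E\sum_{i=1}^N\mathcal R_i\ge\frac\kappa2 Z_s .$$

We also use the Bretagnolle–Huber inequality (Lattimore and Szepesvári 2020, Theorem 14.2). For any event $E$,
$$\mathbb P[E^c]+\tilde{\mathbb P}[E]\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})}. \tag{5}$$

**Theorem 3 (The Exponent $1/2$ Is Sharp).** *Let $\tau=0$, $0<\beta<1/2$, $0<p<1$ and $\Pi=\{(1,0),(2,0)\}$. There are $r,h>0$ and two laws $F,\tilde F$ with full support and $\mathbb Ee^{D^\beta}<\infty$, whose unique optimal pairs are $(1,0)$ and $(2,0)$ respectively, such that the following hold.*

*(i) Every algorithm that applies a pair from $\Pi$ in each period satisfies*
$$\mathsf{Ex}(N)+\widetilde{\mathsf{Ex}}(N)\ge cNe^{-K\,\mathsf{Ex}(N)} .$$

*(ii) There is $p_0(\beta)>0$ such that, for $p\le p_0(\beta)$, the example can be chosen so that these pairs are optimal among all policies, and every policy satisfies*
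$$\mathsf{Rg}(N)+\widetilde{\mathsf{Rg}}(N)\ge cNe^{-K\,\mathsf{Rg}(N)} .$$

*In each case the larger of the two quantities is $\Omega(\ln N)$, and a bounded value under $F$ forces linear growth under $\tilde F$.*

*Proof:* (i) Take $g_0=(1-p)/2$ and $g_j\propto e^{-2j^\beta}$ for $j\ge1$. Let $\tilde G=G+\varepsilon\delta(z)/z$, where $\delta$ comes from Lemma 1 with $m=2$. Choose $\varepsilon>0$ so that $|\Delta g_j|\le g_j/2$.

Theorem 1 gives $\tilde L_1=L_1$, and Proposition 5 gives $\tilde L_2\ne L_2$. A larger constant shelf has a stochastically smaller backlog. It therefore has more leftover and less abandonment, hence more sales. So $0\le L_2-L_1\le1$ under both laws. Exchanging the laws if necessary, choose $r$ with
$$\tilde L_2-\tilde L_1<r<L_2-L_1 .$$
The optimal pairs are then as stated.

The shelf equals $2$ only if $(2,0)$ is applied, or if the previous shelf was $2$ and the previous demand was zero. Thus $Z_1\le\mathsf{Ex}(N)/(1-g_0)$. Let $E$ be the event that $(1,0)$ is applied in at least $N/2$ periods. Then
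$$\mathsf{Ex}(N)+\widetilde{\mathsf{Ex}}(N)\ge\frac N2\big(\mathbb P[E^c]+\tilde{\mathbb P}[E]\big).$$
Now apply (5) and Proposition 4.

(ii) Take $g_j\propto e^{-2j^\beta}$ for all $j\ge0$, and $\tilde G=G+\varepsilon\delta$ with $m=1$ in Lemma 1. We can choose $\varepsilon,\kappa>0$, independent of $p\le1/2$, so that
$$|\Delta g_j|\le g_j/2,\qquad |\Delta g_1|+|\Delta g_2|\le g_2,\qquad \Delta g_1\le-2\kappa .$$
Set $r=F(1)-\kappa$. Then
$$F(0)\le\tilde F(1)\le r-\kappa,\qquad \tilde F(2)\ge F(1)=r+\kappa .$$
For small $p$, Proposition 6 applies to $F$ with $s=1$ and to $\tilde F$ with $s=2$. It proves the optimality claims and gives $\mathsf{Rg}(N)\ge\kappa Z_1/2$ and $\widetilde{\mathsf{Rg}}(N)\ge\kappa\tilde Z_2/2$. Also $g_0<1-p$ for small $p$. Apply (5) and Proposition 4 to the event that $A_i=1$ in at least $N/2$ periods. $\Box$

Both laws belong to $\Theta$ for suitable $\alpha$ and $\bar d$. Theorem 2 therefore shows that $\ln N$ is the exact order in these examples.

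## 5. Minimax Estimation from a Bounded Shelf

We now ask how quickly a manager learns if the shelf never exceeds $m$. The number $F(m)$ is a natural target, since it decides whether the base-stock level in Theorem 1 of LWZ exceeds $m$.

Fix $\tau=0$, a known $p\in(0,1)$, integers $J\ge m\ge1$, and constants $\gamma>0$ and $M>e^{\gamma m}$. Define
$$\mathcal F=\{F:\ g_0,g_1\ge\alpha,\ \mathbb Ee^{\gamma D}\le M\},\qquad \mathcal E_N=\inf\sup_{F\in\mathcal F}\mathbb E\,|\hat F-F(J)| .$$
The infimum is over all policies keeping $A_i\le m$ and all estimators $\hat F$ based on $N$ periods.

The next two propositions make the two directions of Theorem 1(i) quantitative. Put
$$\|f\|=\sup_{k\ge0}p^{-k}|f\circ\phi_k|_m .$$

**Proposition 7.** *There is $\eta=\eta(m,p)>0$ with the following property. Suppose $F,\tilde F$ have means at most $m+1$, $\tilde g_j=g_j>0$ for $j<m$, and $F(m-1)\le\eta$. Then every policy keeping $A_i\le m$ satisfies*
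$$\mathrm{KL}(\mathbb P_N\|\tilde{\mathbb P}_N)\le KN\|\Delta G\|^2,$$
*where $K$ depends only on $m$, $p$ and $\min_{j<m}g_j$.*

**Proposition 8.** *Let $R=e^\gamma$ and $0<\varrho\le(1-p)/2$. Suppose $F,\tilde F\in\mathcal F$, and their run polynomials for the constant shelf $m$ satisfy $|\Delta t_k|_m\le\xi$ for all $k$. Then, for every $n\ge1$,*
$$|\Delta F(J)|\le K\Big(\frac{R(1+\varrho)}{R^2-\varrho}\Big)^{mn}\Big(1+\xi K^np^{-mn^2/2}\Big),$$
*with $K$ independent of $F,\tilde F,n$ and $\xi$.*

For $R>1$, we use the Blaschke product
$$\mathcal B_n(z)=\prod_{k=0}^{n-1}\Big(\frac{R(z-z_k)}{R^2-z_kz}\Big)^m, \tag{6}$$
which is analytic on $|z|\le R$ and has modulus one on $|z|=R$.

**Theorem 4 (Rate of Learning beyond the Shelf).** *If $0<\alpha\le\eta(m,p)/4$, then*
$$\lim_{N\to\infty}\frac{\ln(1/\mathcal E_N)}{\sqrt{\ln N}}=\gamma\sqrt{\frac m{\ln(1/p)}} .$$

*Proof:* We first bound $\mathcal E_N$ from below. Fix $R>e^\gamma$. Let $F$ be the mixture with weight $\eta/4$ on each of the points $0$ and $1$, weight $\eta'$ on the geometric law $(1-1/R)R^{-j}$, and the remaining weight on the point $m$. Set
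$$\Delta G(z)=\sigma(1-z)z^{J-m}\mathcal B_n(z).$$
Cauchy's estimate gives $|\Delta g_j|\le\sigma(1+R)R^{J-m}R^{-j}$. Choose $\sigma>0$ so that this is at most $\eta'(1-1/R)R^{-j}$.

For small $\eta'$, both $F$ and $\tilde F$ belong to $\mathcal F$ and satisfy the assumptions of Proposition 7. Neither $\eta'$ nor $\sigma$ depends on $n$. The first nonzero coefficient of $\Delta G$ has degree $J$, so
$$|\Delta F(J)|=\sigma R^{-mn}\prod_{k=1}^{n-1}(1-p^k)^m\ge cR^{-mn}. \tag{7}$$

For $k<n$ we have $|\Delta G\circ\phi_k|_m=0$. For $k\ge n$ and $|z|\le1$, the point $\zeta=\phi_k(z)$ satisfies $|\zeta|\le1$ and $|1-\zeta|\le2p^k$. Also $|\zeta-z_j|\le3p^j$ for $j<n$. Hence $|\Delta G(\zeta)|\le p^kK^np^{mn^2/2}$, and Cauchy's estimate yields
$$\|\Delta G\|\le K^np^{mn^2/2}.$$

Fix $\varepsilon>0$, and take the least $n$ with $mn^2\ge(1+\varepsilon)\log_{1/p}N$. Then $K^n=N^{o(1)}$, so the divergence in Proposition 7 tends to zero. By (5), any estimator errs by at least $|\Delta F(J)|/2$ with probability at least $1/4-o(1)$ under one of the two laws. By (7), $\mathcal E_N\ge cR^{-mn}$. Letting $\varepsilon\downarrow0$ and $R\downarrow e^\gamma$ bounds the limit superior as claimed.

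For the upper bound on $\mathcal E_N$, keep the shelf at $m$. The runs are i.i.d. Their mean length is bounded uniformly over $\mathcal F$, by Proposition 2 with $\bar d=\gamma^{-1}\ln M$. Fix $\varepsilon\in(0,1/3)$. By Markov's inequality, the first $N'=\lfloor N^{1-\varepsilon}\rfloor$ runs end by period $N$ with probability $1-O(N^{-\varepsilon})$.

Estimate the coefficients of all the $t_k$ by their frequencies in these runs. The expected sum of squared errors is at most $1/N'$. So all errors are at most $N^{-1/2+\varepsilon}$ with probability $1-O(N^{-\varepsilon})$. Report $\tilde F(J)$ for any $\tilde F\in\mathcal F$ that fits the frequencies to this accuracy. Report zero if there is no such law or there are too few runs.

Outside an event of probability $O(N^{-\varepsilon})$, Proposition 8 applies with $\xi=2mN^{-1/2+\varepsilon}$. Take the largest $n$ with $mn^2\le(1-3\varepsilon)\log_{1/p}N$. Then $\xi K^np^{-mn^2/2}\to0$, and
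$$\mathcal E_N\le K\Big(\frac{e^\gamma(1+\varrho)}{e^{2\gamma}-\varrho}\Big)^{mn}+O(N^{-\varepsilon}).$$
Letting $\varepsilon,\varrho\downarrow0$ bounds the limit inferior. $\Box$

## 6. Conclusions

Hidden backorders let a manager learn about demand that the shelf never covers. With a unique optimal pair and the conditions of Proposition 3, the regret of learning the best $(s,q)$-policy is bounded. The tail exponent $1/2$ in this statement cannot be lowered. Even with exponential tails, learning from a bounded shelf is slower than every power of the horizon, so exploration remains useful over practical horizons.

Three points remain open. Proposition 3 does not cover unknown $p$ when $\tau=q=0$. The regret lower bound for unrestricted policies is proved only for small $p$. We also make no claim that Algorithm 1 can be implemented efficiently.

## Appendix. Proofs

*Proof of **Proposition 1***: We have $f_1=G$. On the event of $k$ sell-outs, $U_k$ has generating function $z^{-a_k}(f_k-t_k)$. Abandonment replaces $z$ by $\phi_1$, and new demand multiplies by $G$. Thus
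$$f_{k+1}=G\,\phi_1^{-a_k}\,\big((f_k-t_k)\circ\phi_1\big).$$
Since $G\cdot(\Gamma_j\circ\phi_1)=\Gamma_{j+1}$ and $\phi_1^{-a_k}(w_{k,j}\circ\phi_1)=w_{k+1,j+1}$, induction gives (2). $\Box$

*Proof of **Proposition 2***: We use the path of zero and unit demands from Proposition 7 of LWZ. Let $\bar p=\max\mathcal P$, $\bar m=\max_\Pi(s+q)$ and $n_0=\tau+2+\bar m$.

Suppose all unserved customers leave in period 1, and demand is zero through period $\tau+2$. No order is placed after period 2. At the start of period $\tau+3$, between $s\vee1$ and $\bar m$ units are on hand and nothing is on order. Unit demands now lead to the home state, and zero demands keep the system there. Hence $\mathbb P[T\le n_0]\ge\alpha^{n_0}(1-\bar p)^b$.

With $u=\bar d/(1-\bar p)$, we have $\mathbb EB_{n_0}\le\bar pb+u$. Put $b_0=4u/(1-\bar p)$ and $\varepsilon=\alpha^{n_0}(1-\bar p)^{b_0}/(2u)$. Treating $b\le b_0$ and $b>b_0$ separately gives
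$$\mathbb E[1+\varepsilon B_{n_0};T>n_0]\le1-\alpha^{n_0}(1-\bar p)^b+\varepsilon(\bar pb+u)\le1-\varepsilon u+\frac{1+\bar p}2\varepsilon b .$$
The right side is at most $\rho(1+\varepsilon b)$ for a fixed $\rho<1$. Iterating proves the tail bound.

The probability of a given cycle is an expectation over finitely many demands of a polynomial in $p$ with values in $[0,1]$. It is therefore continuous in $\theta$. Finally, $\mathcal C^\pi$ is the expected cycle profit divided by the expected cycle length. Both are continuous by the uniform tail bound. $\Box$

*Proof of **Lemma 1***: Choose $a\in(0,1)$ with $a/(1+a)>\beta$. With $u=1-z$, define
$$\delta(z)=\exp(-u^{-a})\prod_{k\ge0}\Big(\frac{u-p^k}{u+p^k}\Big)^m .$$
This function is analytic off $[1,\infty)$, real on $(-\infty,1)$, and has the stated zeros.

Choose $\vartheta\in(\pi/2,\pi)$ with $a\vartheta<\pi/2$. In the sector $|\arg u|\le\vartheta$, we have $|u+p^k|\ge\cos(\vartheta/2)(|u|+p^k)$. Also $|u-p^k|\le|u+p^k|+2\min(|u|,p^k)$. Hence
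$$\Big|\frac{u-p^k}{u+p^k}\Big|\le1+K\min\Big(\frac{|u|}{p^k},\frac{p^k}{|u|}\Big).$$
The minima sum to at most $2/(1-p)$. So $|\delta(z)|\le K\exp(-c|u|^{-a})$ in the sector, and $\delta(z)\to0$ there as $z\to1$.

Apply Cauchy's coefficient formula on the contour formed by the two segments $z=1+xe^{\pm i(\pi-\vartheta)}$, $0\le x\le1$, and the longer arc, centered at zero, that joins their outer ends. The arc has radius above one, and $|z|\ge e^{cx}$ on the segments. Thus
$$|\delta_j|\le Ke^{-cj}+K\max_{0<x\le1}e^{-c(x^{-a}+jx)}\le Ke^{-cj^{a/(1+a)}}\le Ke^{-2j^\beta}.$$
The constants are uniform over $p\le1/2$. For $m=1$,
$$\delta_1=-\frac1{2e}\prod_{k\ge1}\frac{1-p^k}{1+p^k},$$
which is bounded away from zero for such $p$. $\Box$

*Proof of **Proposition 3***: Let $(\tilde F,\tilde p)\in\Theta$ have the same cycle law. Then the entire record from the home state has the same law. In particular, the run polynomials agree at every run start reached with positive probability. From $t_1$ we get $\tilde g_0=g_0$.

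*Step 1: under (b), $\tilde p=p$.* We find a level $1\le a<\Lambda$ and two reachable run starts, with $a_1=a$ and $a_1=a+1$, both having $a_2\ge1$.

If $\tau=0$, take $a=s$. The home state gives $a_1=s$. The demands $s,0$, followed by $q-1$ unit demands, lead to $a_1=s+1$. In both cases $a_2=s+q$.

If $\tau\ge1$, take demands $d_1,\ldots,d_\tau$ from the home state, with $d_1\ge1$ and sum below $s$. A run then starts with $a_1=s-\sum d_i$ and $a_2=d_1$. Every value of $a_1$ from $a=\max(1,s-\tau\Lambda)$ to $s-1$ occurs. Condition (b) gives $a+1\le\min(s-1,\Lambda)$.

Put $H_x=\sum_{j\ge x}g_j(1-p)^{j-x}$. When $a_2\ge1$, we have $t_2(0)=g_0H_{a_1}$. So the two models share $H_a$ and $H_{a+1}>0$. They also share $g_a$, which is a coefficient of $t_1$ when $a_1=a+1$. The identity $H_a=g_a+(1-p)H_{a+1}$ gives $\tilde p=p$.

*Step 2: for each $k$, some reachable run start has $a_k\ge1$.* After a sell-out with shelf $a_k$, the policy orders at least $a_k$. Hence $a_{k+\tau+1}\ge a_k$, and it suffices to treat $k\le\tau+1$. The home state handles $k=1$.

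For $2\le k\le\tau+1$, we have $s\ge2$. Start from the home state with one unit of demand, followed by zero demands. The replacement unit arrives in period $\tau+2$. The run starting in period $\tau+3-k$ therefore has $a_k\ge1$.

*Step 3.* Use the shelves from Step 2 in (2), and set $z=0$. Since $f_k(0)=t_k(0)$, induction on $k$ gives $\tilde\Gamma_k(0)=\Gamma_k(0)$. Taking ratios yields $\tilde G(z_k)=G(z_k)$ for all $k$. Theorem 1(ii) completes the proof. $\Box$

For the remaining proofs, let $\mathcal H_i$ be the record just before the demand of period $i$, and put $\mu_i=\mathbb E[B_{i-1}\mid\mathcal H_i]$. Since $B_{i-1}$ is $\mathrm{Bin}(U_{i-1},p)$, Jensen's inequality gives
$$\mathbb P[B_{i-1}=0\mid\mathcal H_i]\ge(1-p)^{\mu_i/p}. \tag{A-1}$$

**Lemma 2.** *Let $p/\mathbb P[D\ge s]\le\lambda<1$. Put $\bar\mu=\lambda d/(1-\lambda)$ and $e_i=(\mu_i-\bar\mu)^+$. Under any policy, $e_i=0$ if all earlier shelves in the current run are at most $s$. Moreover,*
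$$\mathbb E\sum_{i=1}^Ne_i\le\frac{\bar\mu}{1-\lambda}Z_s .$$

*Proof:* At the start of a run, $\mu_i=0$. If $A_i\le s$, a sell-out has conditional probability at least $\mathbb P[D\ge s]$. Thus $\mu_{i+1}\le\lambda(\mu_i+d)$, and so $e_{i+1}\le\lambda e_i$. If $A_i>s$, then
$$\mathbb E[e_{i+1}\mid\mathcal H_i]\le p(\mu_i+d)\le\lambda e_i+\bar\mu .$$
Take expectations and sum over $i$. $\Box$

*Proof of **Proposition 4***: Lemma 2 applies to both laws with $s=1$. Call period $i$ *marked* if its run has used a shelf other than $1$ in or before period $i$. By Theorem 1(i), sales in an unmarked period have the same conditional law under $F$ and $\tilde F$.

The marked periods of a run form a final segment. At its start, Lemma 2 and (A-1) give conditional probability at least $c$ of no backlog under $\tilde F$. The observed sales then occur if each demand in the segment equals that period's sales. So their conditional probability under $\tilde F$ is at least $c\prod\tilde g_{S_i}$. Therefore
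$$\ln\frac{d\mathbb P_N}{d\tilde{\mathbb P}_N}\le K\sum_{i\le N,\ i\text{ marked}}(1+A_i).$$

The terms with $A_i\ne1$ have expected sum at most $3Z_1$. Let $X$ count the marked periods with $A_i=1$. By (A-1), each such period ends its run with conditional probability at least $c-Ke_i$ under $F$. The expected number of runs containing a marked period is at most $Z_1$. Thus
$$c\,\mathbb EX\le Z_1+K\,\mathbb E\sum_{i\le N}e_i\le KZ_1 .$$
This proves the proposition. $\Box$

*Proof of **Proposition 5***: Under $(2,0)$, let $W$ be the stationary generating function of the backlog, and let $x_j=\mathbb P[Y=j]$. Then $L_2=2x_0+x_1$ and $x_0+x_1z\equiv GW$ modulo $z^2$. Stationarity gives
$$W=\phi_1^{-2}\big[(GW)\circ\phi_1-x_0(1-\phi_1^2)-x_1(\phi_1-\phi_1^2)\big].$$
Suppose $\Delta L_2=0$, so that $\Delta x_1=-2\Delta x_0$. Subtract the two stationary equations and use the double zeros. For $k\ge1$,
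$$\Delta W\circ\phi_{k-1}\equiv\phi_k^{-2}\big[(G\,\Delta W)\circ\phi_k-\Delta x_0(1-\phi_k)^2\big]\pmod{z^2}.$$

Put $\Xi_n=\prod_{k=1}^n\phi_k^{-2}(G\circ\phi_k)$. By (1), $|\Xi_n|_2$ is bounded. Also $|\Delta W\circ\phi_n|_2\to0$. Iteration therefore yields
$$\Delta W\equiv-\Delta x_0\sum_{k\ge1}\Xi_{k-1}\phi_k^{-2}(1-\phi_k)^2\pmod{z^2}.$$
The sum is positive at zero, while $\Delta x_0=g_0\Delta W(0)$. Hence $\Delta x_0=0$. It follows that $\Delta x_1=0$ and $\Delta W\equiv0$ modulo $z^2$. But then $\Delta x_1=W(0)\Delta g_1\ne0$, a contradiction. $\Box$

*Proof of **Proposition 6***: We may assume $Z_s<\infty$, since otherwise the expected profit is $-\infty$. Put $v_0=0$ and
$$\Phi_n(b,a)=ra-\mathbb E(a-b-D)^++\mathbb E\,v_{n-1}\big(\mathrm{Bin}((b+D-a)^+,p)\big),\qquad v_n(b)=\Phi_n(b,s).$$
Thus $v_n(b)$ is the expected $n$-period profit of $(s,0)$ from backlog $b$.

An extra customer either removes one leftover unit or adds one unmet unit. Induction gives $0\le v_n(b+1)-v_n(b)\le1$. Comparing with a stationary initial backlog then shows that $v_N(0)\le N\mathcal C^{(s,0)}$. It also follows that
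$$r-F(a-b)-p\le\Phi_n(b,a+1)-\Phi_n(b,a)\le r-F(a-b).$$
Sum these inequalities between $a$ and $s$. For $a>s$, at most $b$ terms have an argument of $F$ below $s$. Since $r+\kappa\le1$, we obtain
$$v_n(b)-\Phi_n(b,a)\ge(\kappa-p)|a-s|-b\,\mathbb I_{\{a>s\}} .$$

Apply this with $(n,b,a)=(N-i+1,B_{i-1},A_i)$, take expectations and telescope. Lemma 2 with $\lambda=p/\kappa$ gives
$$v_N(0)-\mathbb E\sum_{i=1}^N\mathcal R_i\ge(\kappa-p)Z_s-\mathbb E\sum_{i=1}^N\mu_i\mathbb I_{\{A_i>s\}}\ge\Big(\kappa-p-\bar\mu-\frac{\bar\mu}{1-\lambda}\Big)Z_s .$$
The coefficient tends to $\kappa$ as $p\downarrow0$. $\Box$

*Proof of **Proposition 7***: Take $\eta\le(1-p)/2$. Lemma 2, with $s=m$ and $\lambda=2p/(1+p)$, bounds $\mu_i$ and $\tilde\mu_i$ along every record. Until the last paragraph, constants depend only on $m$ and $p$.

Fix a record, with current shelf $a\le m$. Let $W$ be the conditional generating function of the backlog, and let $x_j$, $j<a$, be the coefficients of $GW$. These are the conditional probabilities of selling $j$ units. They sum to at most $\eta$. Since $|G|_m\le\eta$ and $|\Delta G|_m=0$,
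$$\sum_{j<a}|\Delta x_j|\le\eta\|\Delta W\|. \tag{A-2}$$

If the period is not a sell-out, the next generating function is $W^+=1$ under both laws. After a sell-out,
$$\Big(1-\sum_{j<a}x_j\Big)W^+=\phi_1^{-a}\big((GW)\circ\phi_1\big)-\sum_{j<a}x_j\phi_1^{j-a}.$$
Subtracting the two updates gives
$$\Big(1-\sum_{j<a}\tilde x_j\Big)\Delta W^+=\phi_1^{-a}\big((G\,\Delta W+\tilde W\,\Delta G)\circ\phi_1\big)+\sum_{j<a}\Delta x_j\,(W^+-\phi_1^{j-a}). \tag{A-3}$$

Compose (A-3) with $\phi_k$. The terms of $G$ of degree below $a$ have mass at most $\eta$, so (1) gives
$$|\phi_{k+1}^{-a}(G\circ\phi_{k+1})|_m\le1+K\eta .$$
The law with generating function $W^+\circ\phi_k$ has mean at most $Kp^k$. Together with (1), this gives $|W^+\circ\phi_k-\phi_{k+1}^{j-a}|_m\le Kp^k$. Finally, $|f\circ\phi_{k+1}|_m\le p^{k+1}\|f\|$ for every $f$. Combining these bounds with (A-2),
$$(1-\eta)\|\Delta W^+\|\le(p+K\eta)\|\Delta W\|+K\|\Delta G\| .$$
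Choose $\eta$ so that $p+K\eta<1-\eta$. Initially $\Delta W=0$, so $\|\Delta W\|\le K\|\Delta G\|$ along every record.

By (A-1), each sales value $j<a$ has conditional probability at least $cg_j$ under both laws. A sell-out has probability at least $1-\eta$. By (A-2), the conditional $\chi^2$-divergence in each period is therefore at most $K\|\Delta G\|^2$. Since $\mathrm{KL}\le\chi^2$, the chain rule completes the proof. $\Box$

*Proof of **Proposition 8***: By (1), $|w_j|_m\le K$ uniformly in $j$. Both $1/w_j$ and $\Gamma_j$ are probability generating functions. Also $|t\circ\phi_j|_m\le|t|_m$ for polynomials $t$ of degree below $m$. Subtracting the two versions of (3) gives
$$|\Delta\Gamma_k|_m\le K\sum_{j<k}\big(|\Delta\Gamma_j|_m+\xi\big),\qquad\text{and hence}\qquad|\Delta\Gamma_k|_m\le K^k\xi .$$
Each $G\circ\phi_j$ has constant term at least $\alpha$, so $|1/\Gamma_k|_m\le K^k$. The identity $\Gamma_k\,(\Delta G\circ\phi_k)=\Delta\Gamma_{k+1}-(\tilde G\circ\phi_k)\Delta\Gamma_k$ now gives
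$$|\Delta G\circ\phi_k|_m\le K^{k+1}\xi . \tag{A-4}$$

The function $\Delta G$ is analytic in $|z|<R$, continuous on the closed disc, and bounded there by $2M$. With $\mathcal B_n$ from (6) and $|z|=\varrho$, the residue theorem gives
$$\frac{\Delta G(z)}{\mathcal B_n(z)}=\frac1{2\pi i}\oint_{|\zeta|=R}\frac{\Delta G(\zeta)\,d\zeta}{\mathcal B_n(\zeta)(\zeta-z)}-\sum_{k<n}\operatorname*{Res}_{\zeta=z_k}\frac{\Delta G(\zeta)}{\mathcal B_n(\zeta)(\zeta-z)} .$$
The integral term has modulus at most $K$.

In the $k$th residue, replace $\Delta G$ by its Taylor polynomial of degree below $m$ at $z_k$. This leaves the residue unchanged. Integrate over the circle $|\zeta-z_k|=\varrho p^k/2$, which encloses no other pole. On this circle the polynomial is bounded by (A-4), and $|\zeta-z|\ge\varrho/2$.

For $j\ne k$ we have $|z_j-z_k|\ge(1-p)p^{j\wedge k}$. Thus $|\zeta-z_j|\ge\varrho p^j/2$ on the circle for every $j$, and $|\mathcal B_n(\zeta)|\ge K^{-n}p^{mn^2/2}$. The residues therefore contribute at most $\xi K^np^{-mn^2/2}$ in total.

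Finally, $|\mathcal B_n(z)|\le(R(1+\varrho)/(R^2-\varrho))^{mn}$ for $|z|=\varrho$. Cauchy's estimate for $\Delta g_0,\ldots,\Delta g_J$ on this circle proves the proposition. $\Box$
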